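\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{definition}[theorem]{\sc Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{A Short Proof of Asymptotic Optimality for the Knowledge Gradient with Stochastic Binary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a learner who runs success/failure experiments one at a time in order to find the alternative most likely to succeed. Wang, Wang and Powell introduced a knowledge gradient policy for this problem under a Bayesian logistic model. Their main theorem states that, for every true parameter and every nondegenerate normal prior, the posterior is consistent and the policy finds the best alternative in the limit. We prove this theorem with two elementary estimates and a counting argument. The proof uses no limiting posterior, no reduction to independent sampling and no general theorem on posterior consistency. It covers every continuous, strictly increasing link function and every prior whose support contains the true parameter. We also recover the consistency and asymptotic normality of the maximum likelihood estimator.
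\end{abstract}

\section{Introduction}

A costly experiment often returns a single bit: a patient recovers or does not, or a synthesis yields the desired material or fails. The knowledge gradient (KG) policy \cite{FPD08} spends each experiment where it is expected to improve the final recommendation most. Since it looks only one step ahead, it might conceivably neglect some alternatives forever and settle on a wrong answer. Wang, Wang and Powell \cite{WWP} developed KG for linear classification belief models, and their asymptotic optimality theorem \cite[Theorem 5.9]{WWP} says that this does not happen. In this paper we give a simpler proof of that theorem.

The original argument has five stages. It shows that KG values are nonnegative, constructs limiting predictions by martingale convergence, and proves that an alternative measured infinitely often has value zero in the limiting state. It then argues by contradiction that all alternatives are eventually tied. Finally, it treats the observations after a random time as i.i.d.\ and appeals to general results on posterior consistency. The martingale stage takes place with the parameter drawn from the prior, so further work is needed to reach every fixed parameter. We keep one idea from this argument, that random tie-breaking is what makes the policy explore.

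There is a broader literature on the consistency of one-step policies. It covers normal beliefs \cite{FPD08,FPD09}, sampled nonlinear beliefs \cite{HP}, and a general sufficient condition for measuring everything infinitely often \cite{FP}. Bect, Bachoc and Ginsbourger \cite{BBG} give a supermartingale treatment in which the gain from a measurement is controlled by the remaining uncertainty. Yet their results concern Gaussian observations and a truth drawn from the prior. We know of no other proof of the theorem of \cite{WWP}.

Another line of work studies the posterior under a fixed truth and an arbitrary adaptive design. Russo \cite[Proposition 5]{Russo} and Esponda, Pouzo and Yamamoto \cite[Theorem 1]{EPY} describe it through the Kullback--Leibler divergence weighted by the sampling frequencies. The latter result, which assumes a compact parameter space, is the closest precedent for our Proposition \ref{error}. We prove what we need on $\mathbb{R}^d$ from two known devices: a Jensen inequality familiar from information-theoretic posterior bounds \cite{Zhang}, and the Fatou argument from the usual proof of Schwartz's theorem \cite{Schwartz}.

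The contributions of this paper are as follows. 1.~We show that one estimate on the posterior error, valid for every policy, yields both exploration and consistency. We use it first to count the measurements with a large KG value, and then again to conclude. 2.~We work under the fixed true parameter throughout, so no exceptional set of parameters arises. 3.~We dispense with the normal prior and the logistic link.

Section \ref{sec:problem} sets up the model and Section \ref{sec:background} records the form of the posterior. Section \ref{sec:KG} defines the policy and presents the results. The whole proof of the main theorem (Theorem \ref{main}) consists of Lemma \ref{freq} and Appendix \ref{app:main}. The other two theorems of \cite{WWP} are not needed for it. We treat them in Theorem \ref{MLE} and Appendix \ref{app:finite}.

\section{Problem formulation}\label{sec:problem}

Let $\X\subset\mathbb{R}^d$ be a set of $M$ alternatives. As in \cite[Section 5.3]{WWP}, we assume that $\X$ spans $\mathbb{R}^d$, since otherwise the parameter is not identifiable. Under the parameter $w\in\mathbb{R}^d$, measuring $x$ gives a success ($y=+1$) with probability
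\[
\theta_x(w):=\sigma(w^Tx),
\]
and otherwise a failure ($y=-1$). The link $\sigma:\mathbb{R}\to(0,1)$ is continuous and strictly increasing. The logistic and probit functions are examples.

Fix any true parameter $w^*$ and put $\theta_x^*:=\theta_x(w^*)$. The prior $q_0$ is any probability measure that gives positive mass to each neighborhood of $w^*$. A normal prior with positive definite covariance has this property for every $w^*$.

At time $t=0,1,\dots$ the learner chooses $x^t$ and observes $y^{t+1}$. Let $\F^n$ be generated by $x^0,y^1,\dots,x^{n-1},y^n$. Both $\mathbb{P}$ and ``almost surely'' refer to the experiment with $w^*$ fixed. Let $N_x^n$ be the number of times $t<n$ with $x^t=x$. Let $\hat\theta_x^n$ be the fraction of successes among these measurements, with $\hat\theta_x^n:=1/2$ if there are none.

We may generate in advance an i.i.d.\ sequence of outcomes for each alternative, and reveal its $k$th term at the $k$th measurement of that alternative. By the strong law of large numbers, under any policy and almost surely,
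\begin{equation}\label{slln}
\text{for each }x,\quad N_x^n\text{ is eventually constant}\quad\text{or}\quad\hat\theta_x^n\to\theta_x^*.
\end{equation}
We also use the conditional form of the strong law \cite[Theorem 2.19]{HH}: for any events $B_t\in\F^{t+1}$,
\begin{equation}\label{cslln}
\frac1n\sum_{t<n}\big(\mathbf{1}_{B_t}-\mathbb{P}(B_t\mid\F^t)\big)\to0\quad\text{almost surely.}
\end{equation}

\section{Background: The posterior distribution}\label{sec:background}

For $a\in[0,1]$ and $b\in(0,1)$, with $0\log0=0$, the Bernoulli divergence satisfies Pinsker's inequality
\begin{equation}\label{pinsker}
\kl(a,b):=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}
=\int_a^b\frac{s-a}{s(1-s)}\,\mathrm{d}s\ \ge\ 2(b-a)^2,
\end{equation}
because $s(1-s)\le1/4$. Up to an additive term that does not involve $w$, the negative log-likelihood of the first $n$ observations is
\[
L_n(w):=\sum_x N_x^n\,\kl\big(\hat\theta_x^n,\theta_x(w)\big).
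\]
The posterior is therefore
\begin{equation}\label{post}
q_n(\mathrm{d}w)=Z_n^{-1}e^{-L_n(w)}\,q_0(\mathrm{d}w),\qquad Z_n:=\int e^{-L_n}\,\mathrm{d}q_0.
\end{equation}
As in the asymptotic analysis of \cite{WWP}, the learner uses this exact posterior. We write $\E_n f:=\int f\,\mathrm{d}q_n$. The predicted probability of success is $p_x^n:=\E_n\theta_x$, and a learner who stops at time $n$ recommends a maximizer of $p_x^n$.

\section{Knowledge Gradient Policy for the Classification Belief Model}\label{sec:KG}

We first write the policy in a convenient form, and then study its behavior as the budget grows.

\subsection{Knowledge Gradient for Binary Outcomes}

The knowledge gradient of $x$ is the increase in $\max_z p_z^n$ that the learner expects from measuring $x$ once. A success has predictive probability $\E_n\theta_x$ and changes $p_z^n$ to $\E_n[\theta_z\theta_x]/\E_n\theta_x$. For a failure, replace $\theta_x$ by $1-\theta_x$. The denominators cancel in the expectation, so the definition in \cite[Section 5.2]{WWP} takes the following form.

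\begin{definition}
The knowledge gradient of $x$ at time $n$ is
\begin{equation}\label{KG}
\nu_x^n:=\max_{z\in\X}\E_n[\theta_z\theta_x]+\max_{z\in\X}\E_n[\theta_z(1-\theta_x)]-\max_{z\in\X}\E_n\theta_z .
\end{equation}
Given $\F^n$, the KG policy draws $x^n$ uniformly from the tied set
$\{x:\nu_x^n\ge\max_z\nu_z^n-\epsilon\}$, where $\epsilon>0$ is a fixed, arbitrarily small tolerance.
\end{definition}

Random tie-breaking within a positive tolerance is part of the policy in \cite{WWP}, and the original proof relies on it as ours does.

\subsection{Sampling Behavior and Asymptotic Optimality}

The analysis follows a single quantity, the posterior error about the observed success rate,
\[
e_x^n:=\E_n\big|\theta_x-\hat\theta_x^n\big|.
\]
Our first estimate says that a measurement can be valuable only where this error is large.

\begin{proposition}[Value of a measurement]\label{value}
For every history and every $x$, we have $0\le\nu_x^n\le e_x^n$.
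\end{proposition}

Our second estimate says that the error can be large only where measurements have been rare. Both are proved in Appendix \ref{app:main}.

\begin{proposition}[Posterior error]\label{error}
Under any policy, almost surely,
\[
R_n:=\sum_x N_x^n\,(e_x^n)^2=o(n).
\]
\end{proposition}

Together they limit the number of valuable measurements, and this determines the sampling frequencies.

\begin{lemma}\label{freq}
Under the KG policy, $N_x^n/n\to1/M$ almost surely for every $x$.
\end{lemma}

\begin{proof}
Call time $t$ \emph{valuable} if $\nu_{x^t}^t>\epsilon$, and let $A_n$ count the valuable times $t<n$. If $z$ is measured at a valuable time $t$, then $e_z^t>\epsilon$ by Proposition \ref{value}, so $N_z^t\le R_t/\epsilon^2$. Each measurement of $z$ increases $N_z^t$ by one. Hence, by Proposition \ref{error},
\[
A_n\le M\Big(1+\epsilon^{-2}\max_{t<n}R_t\Big)=o(n).
\]

Fix $x$, and let $B_t$ be the event that $t$ is valuable or $x^t=x$. We claim that $\mathbb{P}(B_t\mid\F^t)\ge1/M$. If the largest KG value exceeds $\epsilon$, a maximizer is drawn with probability at least $1/M$, and then $t$ is valuable. Otherwise all KG values lie in $[0,\epsilon]$, so all alternatives are tied and $x$ is drawn with probability $1/M$. Now \eqref{cslln} gives
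\[
N_x^n+A_n\ \ge\ \sum_{t<n}\mathbf{1}_{B_t}\ \ge\ \frac nM-o(n).
\]
Thus each of the $M$ frequencies $N_x^n/n$ has lower limit at least $1/M$. Since they sum to one, each converges to $1/M$.
\end{proof}

With the frequencies known, the classical argument for generalized linear models (compare \cite{FK}) gives Theorem 5.8 of \cite{WWP} as a by-product.

\begin{theorem}\label{MLE}
Let $\sigma$ be logistic, and let $F_n:=\sum_xN_x^n\theta_x^*(1-\theta_x^*)xx^T$ be the Fisher information. Under the KG policy, almost surely the maximum likelihood estimator $\hat w^n$ exists for all large $n$ and converges to $w^*$. Moreover,
$F_n^{1/2}(\hat w^n-w^*)\xrightarrow{d}\mathcal{N}(0,I)$.
\end{theorem}

\begin{proof}
By Lemma \ref{freq}, $F_n/n\to J:=M^{-1}\sum_x\theta_x^*(1-\theta_x^*)xx^T$, which is positive definite. The likelihood equation is $\sum_x\alpha_x(\beta_x-\theta_x(w))x=0$ with $(\alpha_x,\beta_x)=(N_x^n/n,\hat\theta_x^n)\to(1/M,\theta_x^*)$. At the limiting coefficients, $w^*$ is a solution and the Jacobian in $w$ is $-J$. The implicit function theorem therefore gives solutions $\hat w^n\to w^*$. They are the unique maximizers, because the log-likelihood is strictly concave once every alternative has been measured.

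The score at $w^*$ is $\xi_n:=\sum_{t<n}(\mathbf{1}_{\{y^{t+1}=+1\}}-\theta^*_{x^t})x^t$. By the likelihood equation, $\xi_n=nJ_n(\hat w^n-w^*)$, where
\[
J_n:=\sum_x\frac{N_x^n}{n}\,xx^T\int_0^1\sigma'\big(x^Tw^*+s\,x^T(\hat w^n-w^*)\big)\,\mathrm{d}s\ \to\ J.
\]
For the filtration generated by $\F^n$ and $x^n$, the sequence $\xi_n$ is a martingale with bounded increments and predictable covariance $F_n$. The martingale central limit theorem (\cite[Corollary 3.1]{HH}, applied to each linear functional) states that for such a martingale, $F_n/n\to J$ implies $\xi_n/\sqrt n\xrightarrow{d}\mathcal{N}(0,J)$. Hence
\[
F_n^{1/2}(\hat w^n-w^*)=(F_n/n)^{1/2}J_n^{-1}\,\xi_n/\sqrt n\xrightarrow{d}\mathcal{N}(0,I).\qedhere
\]
\end{proof}

We come now to the main theorem. It follows by putting Lemma \ref{freq} back into Proposition \ref{error}; see Appendix \ref{app:thm}.

\begin{theorem}[Asymptotic optimality]\label{main}
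Let $w^*\in\mathbb{R}^d$ be arbitrary. Let the prior be normal with positive definite covariance or, more generally, have $w^*$ in its support. Under the KG policy the following hold almost surely.
\begin{enumerate}
\item[(i)] The posterior is consistent: $q_n(U)\to1$ for every open set $U$ containing $w^*$.
\item[(ii)] For every $x$, the limit $p_x^\infty:=\lim_np_x^n$ exists and equals $\theta_x^*$. In particular,
\[
\arg\max_x p_x^\infty=\arg\max_x\sigma\big((w^*)^Tx\big),
\]
and for all large $n$ every maximizer of $p_x^n$ is a true best alternative.
\end{enumerate}
\end{theorem}

The limit $p_x^\infty$ is the version of $\E[\sigma(w^Tx)\mid\F^\infty]$ specified in \cite[Lemma 5.6]{WWP}. Thus Theorem 5.9 of \cite{WWP} is the case of a normal prior and the logistic link. The best alternative need not be unique.

\section{Conclusion}

Under any policy, only a vanishing fraction of the measurements can have a KG value above $\epsilon$. The KG policy makes such a measurement with probability at least $1/M$ whenever one is available, and otherwise samples uniformly. Every alternative therefore receives a share $1/M$ of the budget, and the estimate that limited the valuable measurements then gives consistency. Like the original theorem, ours concerns the exact posterior and a positive tolerance. We make no claim about $\epsilon=0$ or about recursive approximations to the posterior; for work on the latter, see \cite{CR}.

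\appendix

\section{Proofs of Asymptotic Optimality}\label{app:main}

\subsection{Proof of Proposition \ref{value}}

The sum of the first two maxima in \eqref{KG} is at least the maximum of the sum, which is $\max_z\E_n\theta_z$. Hence $\nu_x^n\ge0$. For the upper bound, put $c:=\hat\theta_x^n\in[0,1]$. Since $0\le\theta_z\le1$,
\[
\theta_z\theta_x\le c\,\theta_z+(\theta_x-c)^+,\qquad
\theta_z(1-\theta_x)\le(1-c)\,\theta_z+(c-\theta_x)^+.
\]
Substituting in \eqref{KG}, the multiples of $\max_z\E_n\theta_z$ cancel and leave $\nu_x^n\le\E_n|\theta_x-c|=e_x^n$. \qed

\subsection{Proof of Proposition \ref{error}}

By the Cauchy--Schwarz inequality, \eqref{pinsker}, Jensen's inequality and \eqref{post}, in that order,
\[
2R_n\ \le\ 2\sum_xN_x^n\,\E_n\big[(\theta_x-\hat\theta_x^n)^2\big]\ \le\ \E_nL_n\ \le\ \log\E_ne^{L_n}\ =\ -\log Z_n .
\]
Fix a sample path on which \eqref{slln} holds. Since $N_x^n\le n$, for every $w$ we have
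\[
\limsup_n\frac{L_n(w)}{n}\ \le\ K(w):=\sum_x\kl\big(\theta_x^*,\theta_x(w)\big).
\]
Let $\delta>0$. The function $K$ is continuous and vanishes at $w^*$, so $\{K<\delta\}$ has positive prior mass. On this set $e^{\delta n-L_n(w)}\to\infty$, and Fatou's lemma gives $e^{\delta n}Z_n\to\infty$. Hence $2R_n\le-\log Z_n\le\delta n$ for all large $n$. \qed

\subsection{Proof of Theorem \ref{main}}\label{app:thm}

Lemma \ref{freq} and Proposition \ref{error} give $(e_x^n)^2\le R_n/N_x^n\to0$. Since $N_x^n\to\infty$, \eqref{slln} gives $\hat\theta_x^n\to\theta_x^*$. Thus, almost surely, for every $x$,
\[
|p_x^n-\theta_x^*|\ \le\ \E_n|\theta_x-\theta_x^*|\ \le\ e_x^n+|\hat\theta_x^n-\theta_x^*|\ \to\ 0 .
\]
As $\X$ is finite, this proves (ii).

Let $U$ be an open set containing $w^*$. Because $\sigma^{-1}$ is continuous and $\X$ spans $\mathbb{R}^d$, the vector $w$ is a continuous function of $(\theta_x(w))_{x\in\X}$. So there is $\delta>0$ with $\sum_x|\theta_x(w)-\theta_x^*|\ge\delta$ for all $w\notin U$. Markov's inequality gives
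$q_n(U^c)\le\delta^{-1}\sum_x\E_n|\theta_x-\theta_x^*|\to0$, which proves (i). \qed

\section{A Remark on the Finite-Time Bound}\label{app:finite}

Theorem 5.4 of \cite{WWP} is independent of the results above, and its statement needs a correction. Take the logistic link and the prior $\mathcal{N}(m,\Sigma)$, and let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\Sigma^{-1}$. Let $C_{\min}$ be the least eigenvalue of $F_n/n$. The theorem bounds the expected error of the posterior mode by $(C_{\min}+\lambda_{\min})/2$. The probability asserted for this bound is the prior probability of the event
\begin{equation}\label{event}
D:=\|\Sigma^{-1/2}(w^*-m)\|_2\le\frac{\lambda_{\min}^2}{16\sqrt{\lambda_{\max}}}.
\end{equation}

For the posterior mode, the bound can fail for every $w^*$. Let $d=n=1$, $\X=\{1\}$, $m=0$ and $\Sigma^{-1}=\sigma(-1)$. The mode solves $\sigma(-1)w=y\sigma(-yw)$, so it equals the observed label $y$, whose mean is $\tanh(w^*/2)$. Its expected error is $1-w^*\tanh(w^*/2)$ if $|w^*|\le1$, and $|w^*|-\tanh(|w^*|/2)$ otherwise. Both are at least $1/2$, whereas the stated bound is at most $(1/4+\sigma(-1))/2<3/8$.

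The proof in \cite{WWP} in fact works with the minimizer $\bar w$ of
\[
f(w):=\tfrac12(w-m)^T\Sigma^{-1}(w-m)+h(w),
\]
where $h$ is the \emph{expected} negative log-likelihood with the design held fixed. For $\bar w$ the bound is true and has a short proof. Put $\Delta:=\bar w-w^*$. Since $h$ is convex and minimized at $w^*$,
\[
0\le\Delta^T\nabla h(\bar w)=-\Delta^T\Sigma^{-1}(\Delta+w^*-m).
\]
The Cauchy--Schwarz inequality gives $\|\Sigma^{-1/2}\Delta\|_2\le D$, so $\|\Delta\|_2\le\lambda_{\min}/16$ on the event \eqref{event}. Moreover, $f$ is $\lambda_{\min}$-strongly convex. Any approximate minimizer $w$ with $f(w)\le f(\bar w)+\lambda_{\min}^3/32$ therefore lies within $\lambda_{\min}/4$ of $\bar w$, and hence within $5\lambda_{\min}/16<(C_{\min}+\lambda_{\min})/2$ of $w^*$.

\end{document}
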